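# TWO POINTS OR THREE: IDENTIFYING MAXIMUM-ENTROPY UNIFORMITY FROM DISTANCES ALONE

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformity on the hypersphere can be certified from the distances between independent representations. The intrinsic maximum-entropy reference extends uniformity to every constant curvature, but it is defined and enforced through a base point. We ask whether distances still suffice, and determine exactly how many samples must be compared at once to identify the reference, up to isometry, among all probability measures. The law of the distance between two samples identifies the spherical uniform distribution and the Euclidean Gaussian. In hyperbolic space, it identifies the reference **if and only if the dimension is odd**, whatever the curvature and scale. It never identifies the hyperbolic wrapped normal, or the spherical reference under an active scale constraint. In each of these cases where pairs fail, three samples suffice. The parity effect comes from a general criterion: a smooth isotropic density with Gaussian-type decay is determined by its pair distances exactly when its spherical Fourier transform has only real zeros.

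## 1 Introduction

A common account of self-supervised learning balances the alignment of positive pairs against the uniformity of all representations. Wang & Isola (2020) measure uniformity by a potential of the distance between two independent samples. This loss needs no origin or coordinates, and its only minimizer on the sphere is the uniform distribution.

Anonymous (2027) extend uniformity to all constant curvatures by maximizing entropy under a budget on the mean squared distance to a base point. They enforce the resulting reference by matching radii and directions around that point. However, the alignment loss is unchanged by isometries, so the location of the base point carries no information about the data. This raises a question: can the extended notion of uniformity also be recognized from pairwise distances?

The law of a distance is one-dimensional, and the competing distributions need not have any symmetry. One might therefore expect a negative answer outside the spherical case. We show that the answer depends on the curvature, on the choice of reference, and on the parity of the dimension.

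We make three contributions:

- We determine the least number of samples whose mutual distances identify the maximum-entropy (MaxEnt) reference, for every curvature, every scale and every dimension $d\ge2$.
- We characterize identification from pairs by the zeros of a single entire function. A non-real zero yields explicit alternatives that no pairwise loss can detect.
- We prove that triangles identify every isotropic sub-Gaussian distribution on hyperbolic space, and obtain consistent uniformity objectives without a base point.

## 2 Related Work

**Uniformity references.** Standard targets include the spherical uniform distribution (Wang & Isola, 2020), the isotropic Gaussian (Balestriero & LeCun, 2025), the Riemannian normal (Pennec, 2006) and the wrapped normal (Nagano et al., 2019). Anonymous (2027) unify the first three and compare them with the fourth in Kullback–Leibler (KL) divergence. Das & Chaudhari (2026) match the law of inner products between directions to that of uniform directions.

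**Reconstruction from distances.** The distance matrices of samples of all sizes determine a metric measure space (Gromov, 1999). Pairs determine generic finite configurations (Boutin & Kemper, 2004), generic Gaussian mixtures within that family (Boutin et al., 2021), and round spheres within certain classes of manifolds (Mémoli & Needham, 2018). Two-sample characterizations also use distances between the two samples, which requires a common frame (Maa et al., 1996; Betken et al., 2025). Third-order invariants are complete on compact groups and their homogeneous spaces under rank conditions on the Fourier coefficients (Kakarala, 2009). We use only within-sample distances, allow arbitrary competing measures, and assume no genericity.

**Zeros of Fourier transforms.** The closest argument to our uniqueness proof is that of Jaming et al. (2008). They prove extremality of compactly supported positive, positive definite functions by dividing out real zeros and applying the Phragmén–Lindelöf principle. They treat Gaussians by Hardy's uncertainty principle, and that argument combined with Cramér's theorem gives another route to our Euclidean Gaussian case. We extend the division argument to sub-Gaussian measures and to hyperbolic space. Non-real zeros are a classical source of ambiguity in phase retrieval (Walther, 1963). Here the alternative must also be a positive measure, and it cannot be isotropic. We use the product formula of Newman (1975) and the shift argument of Pólya (1926). Da Costa et al. (2023) study the sign of the transform of the hyperbolic Gaussian on the real axis and compute it for $d=3$. To our knowledge, the zero criterion and the classification in curved spaces, apart from the uniform case, are new.

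## 3 Preliminaries

### 3.1 References and Distance Laws

Let $\mathcal E_{K,d}$ be the complete simply connected space of curvature $K$ and dimension $d\ge2$, with volume $dV$. Fix a point $o$ and write $r(x)=\operatorname{dist}(x,o)$. The MaxEnt reference under the budget $\mathbb E[r^2]\le\rho$ is

$$d\nu_{K,\rho}\propto e^{-\lambda r^2}dV. \tag{1}$$

Here $\lambda>0$, unless $K>0$ and the uniform distribution meets the budget, in which case $\lambda=0$. Rescaling the metric only changes $\lambda$, so we take $K\in\{-1,0,1\}$ in all formulas and proofs.

For independent $X_1,\dots,X_n\sim\mu$, let $\mathsf D_n(\mu)$ be the joint law of the distances $\operatorname{dist}(X_i,X_j)$. Two measures are *congruent* if an isometry carries one to the other. A *twin* of $\nu$ is a probability measure that has the same $\mathsf D_2$ but is not congruent to $\nu$. A measure is *isotropic* if it is invariant under the isometries fixing $o$. It is *sub-Gaussian* if it integrates $e^{cr^2}$ for some $c>0$.

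### 3.2 Fourier Analysis of the Pair Law

For $K=-1$ we use the hyperboloid model, with $x=(x_0,\vec x)$, $o=(1,\vec0)$ and

$$[x,y]=x_0y_0-\langle\vec x,\vec y\rangle=\cosh\operatorname{dist}(x,y).$$

For $\omega\in\mathbb S^{d-1}$, set

$$(\kappa,h_\omega(x))=\begin{cases}\big(0,\ \langle x,\omega\rangle\big),&K=0,\\ \big(\tfrac{d-1}2,\ -\log(x_0-\langle\vec x,\omega\rangle)\big),&K=-1.\end{cases}$$

The Fourier transform of a sub-Gaussian measure is

$$\hat\mu(t,\omega)=\int e_{t,\omega}\,d\mu,\qquad e_{t,\omega}=e^{(\kappa+it)h_\omega},\qquad t\in\mathbb C.$$

Since $|h_\omega|\le r$, it is entire in $t$ and bounded by $Ce^{C|t|^2}$ uniformly in $\omega$. Let $d\omega$ be the uniform probability measure. We use four standard facts (Helgason, 1984; 2008; Koornwinder, 1984).

**(F1)** The values $\hat\mu(t,\omega)$ for real $t$ determine $\mu$.

**(F2)** We have $-\Delta e_{t,\omega}=(t^2+\kappa^2)e_{t,\omega}$. The spherical function $\varphi_t(r)=\int e_{t,\omega}\,d\omega$ is even in $t$, and
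$$\varphi_t(\operatorname{dist}(x,y))=\int e_{t,\omega}(x)\,e_{-t,\omega}(y)\,d\omega.$$

**(F3)** An isotropic $\nu$ has transform $\hat\nu(t)=\int\varphi_t(r)\,d\nu$, called its *spherical transform*. If $\chi(r)$ has Gaussian decay, then $\chi(\operatorname{dist}(\cdot,y))$ has transform $\hat\chi(t)e_{t,\omega}(y)$.

**(F4)** If $K=-1$ and $\nu$ has density $g(\cosh r)$, then for a constant $c_d>0$,
$$\hat\nu(t)=c_d\int_{\mathbb R}e^{itu}B(\cosh u)\,du,\qquad B(s)=\int_0^\infty v^{\kappa-1}g(s+v)\,dv.$$

Integrating (F2) gives

$$\mathbb E\,\varphi_t(\operatorname{dist}(X_1,X_2))=\int\hat\mu(t,\omega)\,\hat\mu(-t,\omega)\,d\omega. \tag{2}$$

The left side determines $\mathsf D_2(\mu)$, by (F1) applied to the isotropic measure with that radial law.

## 4 Distance Order Across Constant-Curvature Geometries

This section states the classification and the five propositions from which it follows.

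**Definition 1 (Distance Order).** The distance order $n_*(\nu)$ is the least $n\ge2$ such that every probability measure $\mu$ on $\mathcal E_{K,d}$ with $\mathsf D_n(\mu)=\mathsf D_n(\nu)$ is congruent to $\nu$.

**Theorem 1 (Two Points or Three).** For every $d\ge2$ and $\rho>0$, the distance order of the MaxEnt reference is as follows.

| Geometry | Condition | $n_*(\nu_{K,\rho})$ |
|---|---|---|
| $K>0$ | $\lambda=0$ | 2 |
| $K>0$ | $\lambda>0$ | 3 |
| $K=0$ | always | 2 |
| $K<0$ | $d$ odd | 2 |
| $K<0$ | $d$ even | 3 |

Whenever the order is 3, there are twins whose density relative to $\nu_{K,\rho}$ is uniformly as close to 1 as desired.

We begin with $K\le0$. For real $t$, Eq. 2 reveals only the average of $|\hat\mu(t,\omega)|^2$ over directions. Positivity of $\mu$ supplies further information, because it makes the integrand nonnegative for imaginary $t$ as well. When $\hat\nu$ has no zeros between the two axes, this determines each direction separately.

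**Proposition 1 (Real Zeros Give Uniqueness).** Let $K\le0$ and let $\nu$ be isotropic and sub-Gaussian. If $\hat\nu$ has no non-real zero, then $n_*(\nu)=2$.

*Proof.* See Appendix A.2. □

**Proposition 2 (A Non-Real Zero Gives Twins).** Let $K\le0$. Suppose $\nu$ has a smooth positive density $f(r(x))$, with $f'(r)/f(r)\le-cr$ for some $c>0$ and all large $r$. If $\hat\nu$ has a non-real zero, then for all small $\varepsilon>0$ there is a twin $\mu_\varepsilon$ with a smooth density and
$$\sup|d\mu_\varepsilon/d\nu-1|\le C\sqrt\varepsilon.$$

*Proof.* See Appendix A.3. □

For such densities, $n_*(\nu)=2$ therefore holds exactly when all zeros of $\hat\nu$ are real. The transform of the Euclidean Gaussian has no zeros. In three-dimensional hyperbolic space, the transform of the reference is proportional to $e^{-t^2/4\lambda}\sin(t/2\lambda)/t$, whose zeros are real. Raising the dimension by two preserves this property. In even dimensions, a logarithmic singularity of the function $B$ in (F4) rules it out.

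**Proposition 3 (Parity).** For $K<0$, all zeros of $\hat\nu_{K,\rho}$ are real if and only if $d$ is odd.

*Proof.* See Appendix A.4. □

A third sample removes the ambiguity. It determines the ambient second moments up to isometry, and these moments can take the place of the base point in a test of isotropy.

**Proposition 4 (Triangles Suffice).** For $K<0$, every isotropic sub-Gaussian $\nu$ satisfies $n_*(\nu)\le3$.

*Proof.* See Appendix A.5. □

On the sphere, the pair law records only the norm of each harmonic component. A single component can thus be rotated without changing it.

**Proposition 5 (The Sphere).** Let $K>0$. If $\lambda=0$, then $n_*(\nu_{K,\rho})=2$. If $\lambda>0$, then $n_*(\nu_{K,\rho})=3$, and there are twins with relative density uniformly as close to 1 as desired.

*Proof.* See Appendix A.6. □

*Proof of Theorem 1.* The first two rows are Proposition 5. The third follows from Proposition 1, the fourth from Propositions 1 and 3, and the fifth from Propositions 2, 3 and 4. □

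## 5 Comparison with Tangent-Space and Heat-Kernel References

We next apply the criterion to two other hyperbolic analogues of the Gaussian. The isotropic wrapped normal is the image of a centered isotropic Gaussian under $\exp_o$. For $K=-1$ its density is proportional to

$$e^{-\lambda r^2}\left(\frac r{\sinh r}\right)^{d-1}. \tag{3}$$

The heat kernel at time $s$ is sub-Gaussian and has spherical transform $e^{-s(t^2+\kappa^2)}$.

**Proposition 6 (Other Gaussian References).** For $K<0$, every $d\ge2$ and every scale, the wrapped normal has distance order 3 and the heat kernel has distance order 2.

*Proof.* The heat kernel is covered by Proposition 1. Appendix A.4 shows that the transform of Eq. 3 has a non-real zero, so Propositions 2 and 4 apply. □

Anonymous (2027) show that the KL gap between the intrinsic and wrapped references is of order $(|K|\rho)^4$ near the flat limit. In odd dimensions, their distance orders differ however small that gap is.

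## 6 Objectives Without a Base Point

The classification tells us which distance-based objectives have the intended minimizers. Consider

$$\mathcal L_n(\mu)=W_2^2\big(\mathsf D_n(\mu),\mathsf D_n(\nu)\big). \tag{4}$$

For $n=2$, this compares two quantile functions on the line. It involves no base point, radial bins or slicing directions.

**Proposition 7 (Consistency).** If $n\ge n_*(\nu)$ and $\mathcal L_n(\mu_k)\to0$, then there are isometries $g_k$ such that $(g_k)_\#\mu_k\to\nu$ weakly.

*Proof.* See Appendix A.7. □

Matching one distance distribution therefore enforces the whole MaxEnt reference in Euclidean space and in odd-dimensional hyperbolic space. In even hyperbolic dimensions, including the values 16 and 128 used by Anonymous (2027), every functional of the pair law takes the same value at the reference and at its twins. One can restore identification by using triples, adding one dimension, or targeting the heat kernel.

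## 7 Conclusion

We determined when intrinsic uniformity can be recognized from distances. Three samples always suffice, and in non-positive curvature the zeros of the spherical transform decide whether two do. These are population-level results, and we report no experiments. Finite-sample rates, the largest possible discrepancy of a twin, and the effect of twins on training remain open.

## A Proofs and Derivations

### A.1 Preliminary Facts

If $\nu$ is sub-Gaussian and $\mathsf D_2(\mu)=\mathsf D_2(\nu)$, then $\mu$ is sub-Gaussian. Indeed, $\iint e^{c\operatorname{dist}(x,y)^2}d\mu\,d\mu$ is finite for small $c>0$, so the inner integral is finite for some $y$.

**Lemma 1.** Let $\Phi(t)=\int e^{itu}dA(u)$, where $A$ is a nonzero, positive, even, sub-Gaussian measure on $\mathbb R$. Suppose $\Phi$ has no non-real zero, and write $t=p+iq$.

(a) For some $b\ge0$, we have $|\Phi(p+iq)|\ge e^{-bp^2}\Phi(iq)$ whenever $|p|\le|q|$.

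(b) If $\Phi$ is nonconstant, then $|\Phi(p+iq)|$ is a strictly increasing function of $|q|$.

(c) If $\liminf_{q\to\infty}q^{-2}\log\Phi(iq)>0$, then $|\Phi(p)|\le Ce^{-cp^2}$ on $\mathbb R$ for some $c>0$.

*Proof.* Write $\Phi(t)=\Psi(t^2)$. Then $\Psi$ is entire of order at most one, with positive zeros $w_k$. Hadamard's theorem gives a real $b$ such that

$$\frac d{ds}\log\Psi(-s)=b-\sum_k\Big(\frac1{w_k}-\frac1{w_k+s}\Big),\qquad s\ge0.$$

The left side is nonnegative because $\Psi(-s)=\int\cosh(\sqrt s\,u)\,dA$. Letting $s\to\infty$ shows that $a:=b-\sum_k1/w_k\ge0$. We obtain Newman's representation

$$\Phi(t)=\Phi(0)\,e^{-at^2}\prod_k(1-t^2/w_k).$$

For $|p|\le|q|$,
$$|1-t^2/w_k|\ge1+\frac{q^2-p^2}{w_k}\ge e^{-p^2/w_k}\Big(1+\frac{q^2}{w_k}\Big),$$
which gives (a). Each nonconstant factor has modulus strictly increasing in $|q|$, which gives (b). Finally, $\sum_k\log(1+|t|^2/w_k)=o(|t|^2)$. The hypothesis of (c) thus forces $a>0$, and the same estimate gives its conclusion. □

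The lemma applies to $\hat\nu$ for isotropic sub-Gaussian $\nu$. Take $A$ to be the image of $e^{\kappa h_\omega}\nu$ under $h_\omega$, which is even because $\hat\nu$ is even.

### A.2 Uniqueness from Real Zeros (Proposition 1)

Let $\mathsf D_2(\mu)=\mathsf D_2(\nu)$. After an isometry, we may assume that $\int x\,d\mu=0$ if $K=0$, and that $\int\vec x\,d\mu=0$ if $K=-1$. The latter is possible because $\int x\,d\mu$ is a future timelike vector. By Eq. 2,

$$\int\hat\mu(t,\omega)\hat\mu(-t,\omega)\,d\omega=\hat\nu(t)^2,\qquad t\in\mathbb C. \tag{5}$$

**Step 1: division.** For real $t$, Eq. 5 says that $\|\hat\mu(t,\cdot)\|_{L^2}=|\hat\nu(t)|$. At a real zero of $\hat\nu$ of order $m$, the Taylor coefficients of $\hat\mu$ of order less than $m$ therefore vanish in $L^2(d\omega)$. They are continuous in $\omega$, so they vanish identically. As all zeros are real, $F=\hat\mu/\hat\nu$ is entire in $t$ and continuous in $\omega$.

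For a Borel set $E\subset\mathbb S^{d-1}$, put

$$G_E(t)=\int_EF(t,\omega)F(-t,\omega)\,d\omega.$$

Both $G_E$ and $F(\cdot,\omega)$ have order at most two, being entire quotients of functions of order at most two.

**Step 2: $G_E$ is constant.** On the real axis the integrand is nonnegative, so $0\le G_E\le1$ there. Positivity of $\mu$ gives $|\hat\mu(p+iq,\omega)|\le\hat\mu(iq,\omega)$. Hence Eq. 5 and Lemma 1(a) imply

$$|G_E(p+iq)|\le\frac{\hat\nu(iq)^2}{|\hat\nu(p+iq)|^2}\le e^{2bp^2},\qquad|p|\le|q|.$$

Fix $0<\eta<\pi/4$ and set $\delta=b\tan\eta$. The function $G_E(t)e^{i\delta t^2}$ has modulus $|G_E(t)|e^{-2\delta pq}$. This is at most 1 on both edges of the sector $0\le\arg t\le\pi/2-\eta$, since $p=q\tan\eta$ on the upper edge.

The opening of the sector is less than $\pi/2$ and the order is at most two, so the Phragmén–Lindelöf principle gives the same bound inside. Letting $\eta\to0$ shows that $|G_E|\le1$ in the first quadrant. Since $G_E$ is even and real on $\mathbb R$, it is bounded on $\mathbb C$, and hence constant.

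**Step 3: the phase.** As $E$ is arbitrary, $F(t,\omega)F(-t,\omega)=F(0,\omega)^2>0$ for all $t$ and $\omega$. Thus $F(\cdot,\omega)$ has no zeros and is the exponential of a polynomial of degree at most two. The same identity makes the quadratic coefficient vanish.

Both measures have mass one, so $F(i\kappa,\omega)=1$. Also $F>0$ on the imaginary axis. Therefore

$$F(t,\omega)=e^{(\kappa+it)m(\omega)},\qquad m(\omega)\in\mathbb R.$$

If $K=0$, differentiating at $t=0$ gives $m(\omega)=\int\langle x,\omega\rangle\,d\mu=0$. If $K=-1$, evaluating at $\kappa+it=-1$ gives $e^{-m(\omega)}=\int x_0\,d\mu\big/\int x_0\,d\nu$. Both integrals are positive and have square $\mathbb E\cosh\operatorname{dist}(X_1,X_2)$, so again $m=0$. Thus $\hat\mu=\hat\nu$, and (F1) gives $\mu=\nu$. □

### A.3 Construction of Twins (Proposition 2)

Let $\hat\nu(t_0)=0$ with $t_0\notin\mathbb R$. Since $\hat\nu>0$ on the imaginary axis, $\zeta=t_0^2+\kappa^2$ is not real. Write

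$$z=t^2+\kappa^2,\qquad Q(z)=(z-\zeta)(z-\bar\zeta).$$

**Step 1: a rapidly decaying solution.** We construct a smooth radial function $U$ with

$$(-\Delta-\zeta)U=f,\qquad|U|+|U'|\le Cf. \tag{6}$$

Let $w(r)$ be $r^{d-1}$ for $K=0$ and $\sinh^{d-1}r$ for $K=-1$. The equation reads $U''+(w'/w)U'+\zeta U=-f$. Its coefficients are bounded on $[1,\infty)$, so the propagator $M(r,s)$ of the homogeneous first-order system has norm at most $e^{C|r-s|}$ there. For $r\ge1$, define a solution by

$$\binom{U(r)}{U'(r)}=\int_r^\infty M(r,s)\binom0{f(s)}\,ds.$$

The hypothesis on $f$ gives $f(s)\le Cf(r)e^{-c(s-r)^2/2}$ for $s\ge r\ge1$. This proves the bound in Eq. 6 on $[1,\infty)$.

To extend $U$ to the origin, solve the same equation on the ball of radius 2 with zero boundary values. As $\zeta$ is not real, there is a unique solution $\tilde U$, and it is smooth and radial. With $\psi=\varphi_{t_0}$, every radial solution $Y$ satisfies $\big(w(\psi Y'-\psi'Y)\big)'=-w\psi f$. Hence

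$$w(\psi U'-\psi'U)=\int_r^\infty w\psi f,\qquad w(\psi\tilde U'-\psi'\tilde U)=-\int_0^rw\psi f.$$

The right sides agree because $\hat\nu(t_0)=0$. Thus $U-\tilde U$ is a homogeneous solution on $[1,2]$ whose Wronskian with $\psi$ vanishes. It is a multiple of $\psi$, so $U$ extends smoothly across the origin. This proves Eq. 6.

**Step 2: rational multipliers.** Green's identity and (F2) give $\hat U=\hat\nu/(z-\zeta)$, and likewise for $\bar U$ with $\bar\zeta$. For a real polynomial $\ell$ of degree at most one, set

$$U_\ell=2\operatorname{Re}\Big(\frac{\ell(\zeta)}{\zeta-\bar\zeta}\,U\Big).$$

Partial fractions give $\hat U_\ell=\hat\nu\,\ell(z)/Q(z)$.

Let $\partial_jU_\ell(x)$ be the derivative of $U_\ell(\operatorname{dist}(x,y))$ with respect to $y$, at $y=o$ and in the $j$-th coordinate direction. This function is smooth and bounded in absolute value by $|U_\ell'(r(x))|$. Differentiating (F3) shows that its transform is $(\kappa+it)\,\omega_j\hat U_\ell(t)$.

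**Step 3: the twin.** For small $\varepsilon>0$, define the real numbers $\alpha=\operatorname{Re}\zeta+\varepsilon/4$ and $\beta=(|\zeta|^2-\alpha^2)^{1/2}$. Put $\ell_0=z$, $\ell_1=z-\alpha$ and $\ell_2=\beta$, so that $\ell_1^2+\ell_2^2=Q-\varepsilon z/2$. Define

$$f_\varepsilon=f-\varepsilon U_{\ell_0}+\sqrt{2d\varepsilon}\,\big(\partial_1U_{\ell_1}+\partial_2U_{\ell_2}\big). \tag{7}$$

By Eq. 6, $|f_\varepsilon/f-1|\le C\sqrt\varepsilon$, so $f_\varepsilon>0$ for small $\varepsilon$. Its transform is $\hat\nu F_\varepsilon$, where

$$F_\varepsilon(t,\omega)=1-\frac{\varepsilon z}Q+\sqrt{2d\varepsilon}\,(\kappa+it)\,\frac{\ell_1\omega_1+\ell_2\omega_2}Q.$$

This equals 1 at $t=i\kappa$, so $\mu_\varepsilon=f_\varepsilon\,dV$ is a probability measure. Using $\int\omega_j\,d\omega=0$, $\int\omega_i\omega_j\,d\omega=\delta_{ij}/d$ and $(\kappa+it)(\kappa-it)=z$, we find

$$\int F_\varepsilon(t,\omega)F_\varepsilon(-t,\omega)\,d\omega=\Big(1-\frac{\varepsilon z}Q\Big)^2+\frac{2\varepsilon z\,(Q-\varepsilon z/2)}{Q^2}=1.$$

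By Eq. 2, $\mathsf D_2(\mu_\varepsilon)=\mathsf D_2(\nu)$.

If $\mu_\varepsilon$ were congruent to $\nu$, then (F3) would give $F_\varepsilon=e_{t,\omega}(y)$ for some $y$, which is entire in $t$. But $\int F_\varepsilon\,d\omega=1-\varepsilon z/Q$ has a pole at $t_0$. □

### A.4 Location of the Zeros (Propositions 3 and 6)

We omit normalizing constants. Write $A_d(u)=B(\cosh u)$ for the function in (F4), and $\Phi_d$ for its Fourier transform. The function $A_d$ is positive and even, and has Gaussian decay.

**Odd dimensions.** Take $g(\cosh r)=e^{-\lambda r^2}$ and set $A_1(u)=e^{-\lambda u^2}$. Differentiating $B$ and integrating by parts gives $A_{d+2}'(u)=-c\sinh(u)A_d(u)$ for every odd $d\ge1$, with $c=c(d)>0$. Consequently

$$it\,\Phi_{d+2}(t)=\frac c2\big(\Phi_d(t-i)-\Phi_d(t+i)\big).$$

Suppose $\Phi_d$ has no non-real zero. If $q=\operatorname{Im}t\ne0$, then $|q-1|\ne|q+1|$. By Lemma 1(b), the two terms on the right have different moduli, so $\Phi_{d+2}(t)\ne0$. The Gaussian $\Phi_1$ has no zeros, and induction covers every odd $d$.

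**Even dimensions and wrapped normals.** Let $f(r)=g(\cosh r)$ be either $e^{-\lambda r^2}$ with $d$ even, or Eq. 3 with any $d\ge2$. Suppose that $\Phi_d$ has no non-real zero.

Restricting the integral defining $B$ to $0\le v\le1$ gives $A_d(u)\ge ce^{-Cu^2}$, and hence $\Phi_d(iq)\ge c'e^{q^2/4C}$. By Lemma 1(c) and Fourier inversion, $A_d$ extends to an entire function. We show that this is impossible.

The function $f$ is even and holomorphic in $|\operatorname{Im}r|<\pi$. Thus $g$ is holomorphic in $\operatorname{Re}s>-1$, where it decays faster than any power as $|s|\to\infty$. It follows that $B$ is holomorphic there and may be differentiated under the integral. Analytic continuation gives

$$B(\cos\theta)=A_d(i\theta),\qquad0\le\theta<\pi.$$

For $s=\cos\theta$ and $\xi=\sqrt{1+s}$, we have

$$\theta=\pi-2\arcsin(\xi/\sqrt2). \tag{8}$$

Since $A_d$ is entire, $B$ is a convergent power series in $\xi$ near $s=-1$. Every derivative $B^{(k)}$ is therefore a Laurent series in $\xi$ with finitely many negative powers.

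On the other hand, there are $k\ge0$ and $\gamma\ne0$ such that

$$g^{(k)}(s)\sim\gamma(1+s)^{-\kappa}\qquad(s\downarrow-1).$$

- For the wrapped normal, take $k=0$, since $g(\cos\theta)=e^{\lambda\theta^2}(\theta/\sin\theta)^{d-1}$ and $\sin\theta\sim\sqrt2\,\xi$.
- For the intrinsic reference, $g(\cos\theta)=e^{\lambda\theta^2}$ is a power series in $\xi$ with nonzero linear term. Take $k=d/2$, which is an integer and satisfies $\frac12-k=-\kappa$.

For fixed $\eta>0$, we have $\int_0^\eta v^{\kappa-1}(\delta+v)^{-\kappa}dv\sim\log(1/\delta)$ as $\delta\downarrow0$. The range $v\ge\eta$ contributes a bounded amount to $B^{(k)}$. Taking $\eta$ small yields

$$B^{(k)}(s)=\int_0^\infty v^{\kappa-1}g^{(k)}(s+v)\,dv\sim\gamma\log\frac1{1+s}.$$

A Laurent series with finitely many negative powers is either bounded near zero or grows at least like $1/\xi$. This is a contradiction. □

### A.5 Identification from Triangles (Proposition 4)

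Let $\mathsf D_3(\mu)=\mathsf D_3(\nu)$, and let $X,Y,Z$ denote independent samples.

**Step 1: second moments.** Define the linear map $T_\mu v=\int[x,v]\,x\,d\mu(x)$ on $\mathbb R^{d+1}$. Then

$$\operatorname{tr}T_\mu=1,\qquad\operatorname{tr}T_\mu^2=\mathbb E\big([X,Y]^2\big),\qquad\operatorname{tr}T_\mu^3=\mathbb E\big([X,Y][Y,Z][Z,X]\big).$$

These traces agree with those of $T_\nu=\operatorname{diag}(1+dc,-c,\dots,-c)$, where $c=\int x_1^2\,d\nu$.

The function $y\mapsto\int[x,y]^2d\mu(x)$ tends to infinity at infinity. Move one of its minimizers to $o$. Stationarity gives $\int x_0\vec x\,d\mu=0$, so

$$T_\mu=\operatorname{diag}\Big(\int x_0^2\,d\mu,\ -\int\vec x\,\vec x^{\top}d\mu\Big),$$

which is a symmetric matrix. Put $M=1+(d+1)c$. The eigenvalues $\tau_i$ of $T_\mu+cI$ are real and satisfy $\sum\tau_i^2=M^2$ and $\sum\tau_i^3=M^3$. Hence $\tau_i\le M$ and $\sum\tau_i^2(M-\tau_i)=0$. One eigenvalue is therefore $M$ and the others vanish. The first diagonal block is positive, so $T_\mu=T_\nu$. For both measures,

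$$\mathbb E_Z\big([v,Z][v',Z]\big)=Mv_0v_0'-c[v,v'].$$

Put $S=[X,Y]$, and let $k$ be continuous with polynomial growth. The variables $k(S)[X,Z]^2$ and $k(S)[X,Z][Y,Z]$ are functions of the three distances. Integrating out $Z$ shows that

$$\mathbb E\big(k(S)X_0^2\big),\qquad\mathbb E\big(k(S)Y_0^2\big),\qquad\mathbb E\big(k(S)X_0Y_0\big) \tag{9}$$

take the same values under $\mu$ and $\nu$.

**Step 2: isotropy.** Fix a real $t$ and define $k$ by $k(\cosh r)=\varphi_t(r)$. This function is smooth on $[1,\infty)$, and its derivatives have polynomial growth. Let $R_{ij}^x=x_i\partial_{x_j}-x_j\partial_{x_i}$ for $1\le i<j\le d$, and write $s=[x,y]$.

With $a_{ij}=x_iy_j-x_jy_i$, we have $R^y_{ij}s=a_{ij}=-R^x_{ij}s$ and $R^x_{ij}a_{ij}=-x_iy_i-x_jy_j$. Moreover,

$$\sum_{i<j}a_{ij}^2=(x_0^2-1)(y_0^2-1)-(x_0y_0-s)^2=1-s^2-x_0^2-y_0^2+2sx_0y_0.$$

The term $x_0^2y_0^2$, which Eq. 9 does not control, has cancelled. We obtain

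$$\sum_{i<j}R^x_{ij}R^y_{ij}k(s)=-k''(s)\big(1-s^2-x_0^2-y_0^2+2sx_0y_0\big)-(d-1)k'(s)(x_0y_0-s).$$

By Eq. 9, this expression has the same expectation under $\mu\otimes\mu$ and $\nu\otimes\nu$.

The function $e_{t,\omega}(x)$ is unchanged when $\vec x$ and $\omega$ are rotated together. By (F2), the expectation under $\mu\otimes\mu$ therefore equals

$$\sum_{i<j}\int\big|R^\omega_{ij}\hat\mu(t,\omega)\big|^2d\omega.$$

This vanishes for $\nu$, and hence for $\mu$. Since $\mathbb S^{d-1}$ is connected, $\hat\mu(t,\omega)$ does not depend on $\omega$. It equals its average $\int\varphi_t(r)\,d\mu$, which is even in $t$.

Eq. 2 now gives $\hat\mu^2=\hat\nu^2$. Both functions are entire and positive at zero, so they coincide, and $\mu=\nu$ by (F1). □

### A.6 The Spherical Case (Proposition 5)

Write $x=(x_0,\vec x)\in\mathbb S^d$ and $o=(1,\vec0)$, and let $\sigma$ be the uniform probability measure. Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, with dimension $N_l$. Let $P_l$ be the Gegenbauer polynomial of index $(d-1)/2$, normalized by $P_l(1)=1$. A measure is determined by its components

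$$\mu_l(x)=N_l\int P_l(\langle x,y\rangle)\,d\mu(y)\in\mathcal H_l.$$

We have $\|\mu_l\|^2=N_l\,\mathbb EP_l(\langle X_1,X_2\rangle)$, so knowing $\mathsf D_2(\mu)$ is equivalent to knowing all these norms. Also $\mathsf D_3(\mu)$ determines $\int\mu_a\mu_b\mu_c\,d\sigma$, which is the expectation of an isometry-invariant function of three samples.

If $\lambda=0$, all norms with $l\ge1$ vanish, which gives the classical uniqueness statement. Assume from now on that $\lambda>0$, and write $\nu_l=a_lN_lP_l(x_0)$. The density is strictly increasing in $x_0$, so $a_1>0$.

**Step 1: $a_l\ne0$ for large $l$.** Fix an integer $m$ with $2m>d+1$. By Eq. 8,

$$e^{-\lambda\arccos^2s}=\sum_{j<2m}c_j(1+s)^{j+1/2}+R(s),\qquad c_0\ne0,\quad R\in C^{2m}[-1,1].$$

For non-integer $\beta>0$, Rodrigues' formula and the beta integral give

$$\int(1+x_0)^\beta P_l(x_0)\,d\sigma=C_\beta(-1)^l\frac{\Gamma(l-\beta)}{\Gamma(l+\beta+d)}\sim C_\beta(-1)^l\,l^{-2\beta-d},\qquad C_\beta\ne0.$$

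Applying the spherical Laplacian $m$ times and using $|P_l|\le1$ bounds the contribution of $R$ by $O(l^{-2m})$. Thus $a_l\sim C(-1)^ll^{-d-1}$ with $C\ne0$.

**Step 2: twins.** Choose $l\ge2$ with $a_l\ne0$. In the density of $\nu$, replace $\nu_l$ by $a_lN_lP_l(\langle x,o'\rangle)$, where $o'\ne o$ is close to $o$. The original density is bounded below, so the relative change tends to zero uniformly as $o'\to o$. We obtain a different probability measure with the same component norms. An isometry carrying $\nu$ to it would preserve $\nu_1\ne0$, hence fix $o$, and hence preserve $\nu$. The new measure is therefore a twin.

**Step 3: triangles.** Let $\mathsf D_3(\mu)=\mathsf D_3(\nu)$. The components $\mu_1$ and $\nu_1$ are linear functions of equal norm, so we may rotate $\mu$ to make them equal. Let $J_l:\mathcal H_l\to\mathcal H_{l+1}$ be multiplication by $x_0$ followed by projection. Since $\nu_1$ is a nonzero multiple of $x_0$,

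$$\langle J_l\mu_l,\mu_{l+1}\rangle=\langle J_l\nu_l,\nu_{l+1}\rangle. \tag{10}$$

Decompose $\mathcal H_l$ orthogonally by the degree $j\in\{0,\dots,l\}$ of the harmonic in $\vec x$. The three-term recurrence for Gegenbauer polynomials shows that $J_l$ preserves $j$, with squared singular value

$$\frac{(l+1)(l+d-1)-j(j+d-2)}{(2l+d-1)(2l+d+1)}.$$

The unique maximum is at $j=0$, on the line spanned by $P_l(x_0)$. Thus the right side of Eq. 10 has absolute value $\|J_l\|\,\|\nu_l\|\,\|\nu_{l+1}\|$, which is nonzero for large $l$. Equality in the Cauchy–Schwarz inequality forces $(\mu_l,\mu_{l+1})=\pm(\nu_l,\nu_{l+1})$. The sign is therefore common to all large $l$.

By Dougall's linearization formula (Andrews et al., 1999, §6.8), $\int P_aP_bP_c\,d\sigma>0$ whenever $a+b+c$ is even and each index is at most the sum of the other two. Comparing $\int\mu_l^3\,d\sigma$ with $\int\nu_l^3\,d\sigma$ for a large even $l$ shows that the common sign is positive.

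Finally, fix any degree $j$ and take $l$ large. Then $\int(\mu_j-\nu_j)\,\nu_l\nu_{l+j}\,d\sigma=0$. The degree-$j$ component of $\nu_l\nu_{l+j}$ is a nonzero multiple of $P_j(x_0)$, so $\mu_j-\nu_j$ is orthogonal to $\nu_j$. Together with $\|\mu_j\|=\|\nu_j\|$, this gives $\mu_j=\nu_j$. □

### A.7 Consistency (Proposition 7)

The laws $\mathsf D_2(\mu_k)$ converge weakly and are therefore tight. Choose $R$ such that $\mathbb P_{\mu_k}(\operatorname{dist}(X_1,X_2)\le R)>1/2$ for all $k$. Some ball of radius $R$ then has $\mu_k$-mass greater than $1/2$. Move its center to $o$. For every $S>0$,

$$\mu_k(r>R+S)\le2\,\mathbb P_{\mu_k}\big(\operatorname{dist}(X_1,X_2)>S\big),$$

so the recentered sequence is tight.

The map $\mathsf D_n$ is weakly continuous, so every subsequential limit is congruent to $\nu$. Hence the Prokhorov distance from $\mu_k$ to the set of measures congruent to $\nu$ tends to zero. This distance is invariant under isometries, which gives the required $g_k$. □
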